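# On the Cost of Scoring in Exact Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning rules for the Bayesian Dirichlet equivalent uniform (BDeu) score are judged by the number of parent sets they skip. Yet the score of a parent set is itself a sum, with one term per cell of a contingency table, and on $n$ binary variables the $2^n$ tables can have $3^n$ cells. We ask whether exact structure learning has to pay for the cells or only for the tables. The answer depends on the number $N$ of records. For $N\le 2^{c\sqrt n}$, with $c>0$ a constant, we give a randomised algorithm that computes all local scores to high accuracy in constant amortised time each. For exponential $N$, we prove under the Strong Exponential Time Hypothesis that visiting every cell has the optimal exponent, for every growth rate of $N$ and every fixed number of states. In particular, no algorithm finds an optimal network on binary data in time $(3-\varepsilon)^n$, whatever pruning it uses, even when $N\le 2^{2n/3}$.

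## 1 Introduction

A Bayesian network [15] describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. In score-based Bayesian network structure learning (BNSL), we receive $N$ complete records on a set $V$ of $n$ discrete variables and seek a DAG of maximum score. We consider the BDeu score [8], which is a sum over the nodes $i$ and their parent sets $S_i$:
$$\mathrm{BDeu}(\mathcal G)=\sum_{i\in V}\mathrm{LBDeu}(i,S_i).$$
Exact solvers usually have two stages:

1. **Scoring.** Read the data and compute the local scores of all parent sets that cannot be ruled out.
2. **Optimisation.** Assemble the best acyclic combination of these parent sets.

BNSL is NP-hard [3], and hardness results for a single parent set are known under several scores [12]. Dynamic programming solves the second stage in time $O(n^22^n)$ [13, 16], and $2^n$ is the figure usually quoted for the whole problem. That figure leaves out the data. Silander and Myllymäki [16] report that scoring is the slowest part of their method, and dedicated data structures have been designed to accelerate it [11, 14].

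Correia, Cussens and de Campos [5] reduce the cost of scoring by pruning, improving on an earlier bound [7]. They split each local score into *local local BDeu scores* (llBs), one per observed instantiation of the parents, and bound these one at a time. Each of their bounds takes a pass over the data, as does each score, so the saving lies in the parent sets that are skipped. Their decomposition suggests a question one level further down: **must exact learning pay for every llB, or only for every parent set?**

We answer this question in two regimes. First, all local scores can be computed to additive accuracy $\varepsilon$ in
$$O(n2^n)+(nN/\varepsilon)^{O(\log N)}$$
operations (Theorem 1). The sample size thus enters additively, whereas the methods we know multiply by it. Second, under the Strong Exponential Time Hypothesis (SETH), the worst-case number of llBs gives the exact exponent of the problem when $N$ is exponential in $n$. This holds for finding one best parent set (Theorem 2) and for finding a best network (Theorem 3). For binary data, the optimal running times are as follows, up to factors $2^{o(n)}$.

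| Records | Time |
|---|---|
| $N=2^{\delta n}$, $0<\delta\le 1/2$ | $N2^n$ |
| $N=2^{\delta n}$, $1/2\le\delta\le 2/3$ | $N\binom{n}{\delta n}$ |
| $N=2^{\delta n}$, $2/3\le\delta\le 1$ | $3^n$ |

We are not aware of an earlier lower bound above $2^n$ for either problem. The closest work we know is by Cormode, Dickens and Woodruff [4], who use codes to prove *space* lower bounds for counting distinct rows in projections of a table. Our algorithm follows the polynomial method [1], in particular Chan and Williams's idea of counting through parities of subsets modulo a power of two [2]. Our reductions borrow the encoding of truth assignments by subsets of equal size from Cygan et al. [6], and the enumeration of partial assignments from Williams [17].

Section 2 fixes the notation and Section 3 describes the cost of existing methods. Section 4 presents the algorithm. Section 5 proves the lower bound for a parent set, and Section 6 extends it to networks. Section 7 concludes.

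## 2 Definitions and Notation

We mostly follow [5]. Logarithms are natural unless a base is shown.

- Variable $i$ has $q(i)\ge2$ states, and $q(S)=\prod_{i\in S}q(i)$. We also call variables *columns*. The equivalent sample size $\alpha_{\rm ess}>0$ is an arbitrary constant, and $\alpha_S=\alpha_{\rm ess}/q(S)$.
- A *cell* of $S$ is a non-empty class of records that agree on $S$. There are $K(S)$ cells, and $K$ is non-decreasing under inclusion.
- Cell $j$ has $n_j$ records, of which $n_{j,l}$ have the child in state $l$. The cell is *pure* if only one state occurs.
- $\Gamma_\alpha(c)=\Gamma(c+\alpha)/\Gamma(\alpha)$, and $\mathrm{ML}(j)=\sum_l n_{j,l}\log(n_{j,l}/n_j)$.

The local score $\mathrm{LBDeu}(i,S)$ is the sum, over the cells of $S$, of the terms
$$\mathrm{llB}(j)=-\log\Gamma_{\alpha_S}(n_j)+\sum_l\log\Gamma_{\alpha_S/q(i)}(n_{j,l}).$$
Equivalently,
$$\mathrm{LBDeu}(i,S)=F(S\cup\{i\})-F(S),\qquad F(S)=\sum_{j\text{ cell of }S}\log\Gamma_{\alpha_S}(n_j).\tag{1}$$
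An average likelihood is at most the maximum likelihood, so $\mathrm{llB}(j)\le\mathrm{ML}(j)\le0$ [5, Lemma 7]. The classical pruning bound is $\mathrm{ub}_f(S)=-K(S\cup\{i\})\log q(i)$ [5, 7].

We charge one operation for each arithmetic step, logarithm, biased coin toss or table access.

## 3 Counting Local Local Scores

Suppose every variable has at most $r$ states. A set of $s$ columns then has at most $\min(N,r^s)$ cells, so there are at most $n\Lambda$ llBs, where
$$\Lambda=\sum_{s=0}^n\binom ns\min(N,r^s).$$
The algorithm of [16] obtains each table by summing one variable out of a larger table. For fixed $r$, it therefore finds all scores and an optimal network in time $(N+\Lambda)\,n^{O(1)}$.

Let $N=r^{\delta n}$ with $0<\delta\le1$, and let $H_2$ be the binary entropy in bits. Then $\Lambda=2^{(\gamma_r(\delta)+o(1))n}$, where
$$\gamma_r(\delta)=\max_{0\le\sigma\le1}\big[H_2(\sigma)+\min(\sigma,\delta)\log_2r\big]=
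\begin{cases}1+\delta\log_2r,&\delta\le\frac12,\\ H_2(\delta)+\delta\log_2r,&\frac12\le\delta\le\frac r{r+1},\\ \log_2(r+1),&\delta\ge\frac r{r+1}.\end{cases}$$

Both our algorithm and our reductions start by separating the first record of a cell from the others.

**Lemma 1.** *For an integer $c\ge1$ and $\alpha>0$,*
$$\log\Gamma_\alpha(c)=\log\alpha+\log(c-1)!+\theta,\qquad 0\le\theta\le\alpha(1+\log c)\le\alpha c.$$
*A pure cell of $S$ satisfies $-\alpha_S(1+\log n_j)\le\mathrm{llB}(j)+\log q(i)\le0$.*

*Proof.* We have $\theta=\sum_{t=1}^{c-1}\log(1+\alpha/t)\le\alpha\sum_{t=1}^{c-1}1/t$. For a pure cell, subtract the expansion at $\alpha_S$ from that at $\alpha_S/q(i)$, and note that $\theta$ is non-decreasing in $\alpha$. ∎

## 4 Exploiting the Parity of Counts

By Lemma 1,
$$0\le F(S)-K(S)\log\alpha_S-\Phi(S)\le N\alpha_S,\qquad\text{where }\Phi(S)=\sum_j\log(n_j-1)!.\tag{2}$$
The error is negligible unless $S$ is small, so the main task is to tabulate $K$ and $\Phi$. We reduce both to one statistic. A *subsample* is a subset $Q$ of the $N$ records, and $\mathrm{odd}_Q(S)$ is the number of cells of $S$ that contain an odd number of records of $Q$.

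**Lemma 2.** *Given subsamples $Q_1,\dots,Q_t$ and an integer $d$ with $2^d>tN$, the sum $\sum_{l}\mathrm{odd}_{Q_l}(S)$ can be computed for all $S\subseteq V$ in $O\big(n2^n+d(n+t)(N+1)^d\big)$ operations.*

*Proof.* Expanding $(1-2)^c$ gives
$$[c\text{ is odd}]=\sum_{a\ge1}(-2)^{a-1}\binom ca.$$
Modulo $2^d$, the terms with $a>d$ vanish. For a non-empty set $R$ of records, let $\mathrm{ag}(R)$ be the set of columns on which they all agree. Then $R$ lies in one cell of $S$ exactly when $S\subseteq\mathrm{ag}(R)$. Hence
$$\sum_l\mathrm{odd}_{Q_l}(S)\equiv\sum_{A\supseteq S}\omega(A)\pmod{2^d},\qquad \omega(A)=\sum_{\substack{1\le|R|\le d\\ \mathrm{ag}(R)=A}}(-2)^{|R|-1}\,|\{l:R\subseteq Q_l\}|.$$
We build $\omega$ by listing the at most $(N+1)^d$ sets $R$. Yates's algorithm [18] gives all the superset sums with $n2^{n-1}$ additions. The left-hand side lies in $[0,2^d)$, so its residue determines it. ∎

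For $0\le u<1$, a *$u$-subsample* keeps each record independently with probability $(1-u)/2$. Its expected number of odd cells is
$$E_u(S)=\sum_j\frac{1-u^{n_j}}2.$$
In particular, $K(S)=2E_0(S)$. The next lemma recovers $\Phi$ through a discretised form of Malmstén's classical integral for $\log\Gamma$.

**Lemma 3.** *Let $M\ge2$ be an integer, and put $u_l=l/M$ for $1\le l<M$. Define*
$$A_1=\sum_l\frac1{M\log(1/u_l)},\qquad A_2=\sum_l\frac{1-u_l}{Mu_l\log(1/u_l)},\qquad\lambda_l=\frac2{Mu_l(1-u_l)\log(1/u_l)}.$$
*Then $0<\lambda_l\le2M^2$, and every $S$ satisfies*
$$\Big|\Phi(S)-A_1N-A_2K(S)+\sum_l\lambda_lE_{u_l}(S)\Big|\le N^2/M.$$

*Proof.* Each of $u_l$, $1-u_l$ and $\log(1/u_l)$ is at least $1/M$, which bounds $\lambda_l$. For $c\ge1$, let
$$\varphi_c(u)=\sum_{t=1}^{c-1}\int_0^{t-1}u^x\,dx.$$
This function is non-decreasing on $[0,1]$, with $\varphi_c(0)=0$ and $\varphi_c(1)\le c^2$. Exchanging the integrals gives $\int_0^1\varphi_c(u)\,du=\log(c-1)!$. The Riemann sum $M^{-1}\sum_l\varphi_c(u_l)$ is therefore within $c^2/M$ of $\log(c-1)!$. For $0<u<1$, summing a geometric series gives
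$$\varphi_c(u)=\frac1{\log(1/u)}\left(c+\frac{1-u}u-\frac2{u(1-u)}\cdot\frac{1-u^c}2\right).$$
Now sum over the cells, using $\sum_jn_j=N$ and $\sum_jn_j^2\le N^2$. ∎

None of these coefficients depends on $S$, so one collection of subsamples serves every parent set.

**Theorem 1 (all scores).** *Let $N\ge2$ and $0<\varepsilon<1$. There is a randomised algorithm that uses*
$$O(n2^n)+(nN/\varepsilon)^{O(\log N)}$$
*operations and, with probability at least $1-2^{-n}$, returns all $n2^{n-1}$ local scores to within $\varepsilon$ and all values of $\mathrm{ub}_f$ exactly.*

*Proof.* Put $\eta=\varepsilon/8$, $M=\lceil N^2/\eta\rceil$ and $T=\lceil3nM^3N^2/\eta^2\rceil$. Draw two lists of independent subsamples. The first consists of $T$ subsamples with $u=0$. The second has $\lfloor T\lambda_l\rfloor$ subsamples with $u=u_l$ for each $l$, and thus at most $2M^3T$ in total. Let $Z_1(S)$ and $Z_2(S)$ be the total numbers of odd cells over the two lists. Lemma 2, with $d=O(\log(nN/\varepsilon))$, tabulates both within the stated time.

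Each subsample contributes a number in $[0,N]$. For a fixed $S$, Hoeffding's inequality gives
$$\Pr\big(|Z_1-\mathbb EZ_1|\ge T/4\big)\le2e^{-T/(8N^2)}\le2e^{-3n},$$
$$\Pr\big(|Z_2-\mathbb EZ_2|\ge\eta T\big)\le2e^{-T\eta^2/(M^3N^2)}\le2e^{-3n}.$$
With probability at least $1-4\cdot2^ne^{-3n}\ge1-2^{-n}$, neither event occurs for any $S$. Assume this is so.

Then $K(S)$ is the integer nearest to $2Z_1(S)/T$, which gives $\mathrm{ub}_f$. Also, $A_1N+A_2K(S)-Z_2(S)/T$ is within $3\eta$ of $\Phi(S)$. The three errors come from Lemma 3, from sampling, and from the floors, which cost at most $MN/T\le\eta$. By (2), we obtain $F(S)$ to within $4\eta$ whenever $N\alpha_S\le\eta$.

Every remaining set satisfies $2^{|S|}<L$, where $L=N\alpha_{\rm ess}/\eta$. There are at most $L^2\sum_S4^{-|S|}=L^2(5/4)^n$ such sets. We compute $F$ on each of them directly in $O(nN)$ operations. The total is $O\big(n^2(25/16)^n+N^2L^4\big)$, which is within the stated time. Finally, (1) gives every score to within $8\eta=\varepsilon$. ∎

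Hence there is a constant $c>0$ such that, for $N,1/\varepsilon\le2^{c\sqrt n}$, each local score costs $O(1)$ amortised operations. This is optimal, since the scores have to be written down. Dynamic programming then finds a network within $2n\varepsilon$ of the optimum, in $O(n^22^n)$ operations in total from the raw data.

## 5 Exploiting Pure Cells

We now show that the saving disappears when $N$ is exponential. We use the following hypothesis and theorem.

- **SETH** [9]. For every $\vartheta<1$ there is a $k$ such that $k$-SAT on $\nu$ variables has no $O(2^{\vartheta\nu})$-time algorithm. We include bounded-error randomised algorithms, both here and in our conclusions.
- **Sparsification** [10]. For all $k$ and $\eta>0$, a $k$-CNF formula on $\nu$ variables can be rewritten, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas on the same variables, each with $O(\nu)$ clauses.

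By Lemma 1, a large parent set with pure cells scores almost exactly $-K(S)\log q(i)$. We build data in which the parent set encodes one part of a truth assignment and the records enumerate the other part. Each satisfying completion removes exactly one cell.

Fix $r\ge2$, $\delta\in(0,1]$ and $\varepsilon>0$, and write $\gamma=\gamma_r(\delta)$. Since $\gamma>\delta\log_2r$, we may shrink $\varepsilon$ so that $\gamma-\varepsilon>\delta\log_2r$. Choose a rational $\sigma\in(0,1)$ and a number $\rho$ with
$$0<\rho<\min(\sigma,\delta),\qquad H_2(\sigma)+\rho\log_2r>\gamma-\varepsilon/2.$$

**Lemma 4.** *There are positive integers $a$, $b$, $d$ and $s=\sigma b$ with $2^d\le r^{\rho b}$ and $a+d\ge(\gamma-\varepsilon/2)b$, a family $\mathcal A$ of $2^a$ subsets of $\{1,\dots,b\}$ of size $s$, and a set $C\subseteq\mathbb Z_r^b$ of $r^s$ words, such that any two words of $C$ differ on every $A\in\mathcal A$.*

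*Proof.* A uniformly random square matrix over $\mathbb Z_r$ is invertible with probability at least
$$\pi_r=\prod_{p\mid r,\ p\text{ prime}}\ \prod_{t\ge1}(1-p^{-t})>0.$$
So some $s\times b$ matrix has at least $\pi_r\binom bs$ sets of $s$ columns that form an invertible submatrix. Let $C$ be its row span. Let $\mathcal A$ consist of $2^a$ of these column sets, where $a=\lfloor\log_2(\pi_r\binom bs)\rfloor$. Put $d=\lfloor\rho b\log_2r\rfloor$. As $b$ grows, $(a+d)/b$ tends to $H_2(\sigma)+\rho\log_2r$, so any large $b$ with $\sigma b$ an integer will do. ∎

These constants do not depend on the clause width $k$.

Let $\psi$ be a $k$-CNF formula with $\nu$ variables and $O(\nu)$ clauses. After adding $O(1)$ dummy variables, $\nu=(a+d)g$ for an integer $g$. From now on, asymptotic notation refers to $g\to\infty$, and hidden constants may depend on $k$ and the clause density. Let $y$ be the $dg$ most frequent variables of $\psi$, and let $x$ be the other $ag$. Each variable of $x$ then occurs in $O(1)$ clauses.

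Take a set $X$ of $m=gb$ columns with values in $\mathbb Z_r$, divided into $g$ *groups* of $b$ columns. Give each group $a$ of the variables $x$, and identify their $2^a$ assignments with the members of $\mathcal A$. We call $S\subseteq X$ *valid* if it meets every group in a member of $\mathcal A$, and *covering* if it contains a valid set. Valid sets correspond bijectively to assignments of $x$. Let $\mathrm{sat}(S)$ be the number of assignments of $y$ that complete a valid $S$ to a satisfying assignment.

A *gadget* is a list $\mathcal E$ of subsets of $X$. Its number of traces on $S$ is $\mathrm{tr}(\mathcal E,S)=|\{\Delta\cap S:\Delta\in\mathcal E\}|$.

**Lemma 5.** *In time $2^{dg}g^{O(1)}$ one can construct an integer $K'$ and $O(g2^{dg})$ gadgets, of total length $O(g2^{dg})$, such that*
$$\sum_{\mathcal E}\mathrm{tr}(\mathcal E,S)=K'-\mathrm{sat}(S)\qquad\text{for every valid }S.$$
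*Each set in a gadget meets at most $\ell$ groups, for a constant $\ell\ge1$.*

*Proof.* A *pattern* $\tau$ selects a member of $\mathcal A$ in each of some groups, which form its *support*. Let $\Delta_\tau$ be the set of unselected columns in these groups. A valid $S$ *matches* $\tau$ if it makes the same selections. All members of $\mathcal A$ have the same size, so this happens exactly when $\Delta_\tau\cap S=\emptyset$.

Fix an assignment of $y$. For each clause that it does not satisfy, take the groups holding the clause's $x$-variables, and list all patterns on these groups that falsify the clause. A clause without $x$-variables contributes the empty pattern. This gives $O(g)$ patterns $\tau_1,\tau_2,\dots$. Every support has at most $k$ groups, and every group lies in $O(1)$ supports.

Create the gadget $\mathcal E_y=(\Delta_{\tau_t})_t$. Let $\chi_t(S)=1$ if $\Delta_{\tau_t}\cap S$ is non-empty and differs from all earlier traces, and let $\chi_t(S)=0$ otherwise. For valid $S$,
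$$\mathrm{tr}(\mathcal E_y,S)=[S\text{ and }y\text{ falsify }\psi]+\sum_t\chi_t(S).$$

It remains to cancel the last sum. If $\tau_t$ is empty, then $\chi_t=0$. Otherwise, let $I_t$ be the union of the supports that meet the support of $\tau_t$. It consists of $O(1)$ groups. Two non-empty traces can coincide only if their supports meet, so $\chi_t(S)$ depends only on the selections of $S$ in $I_t$.

For each pattern $\tau$ with support $I_t$ on which $\chi_t=1$, add the gadget $(\emptyset,\Delta_\tau)$. It has $2-[S\text{ matches }\tau]$ traces. A valid $S$ matches exactly one pattern with support $I_t$, so these $O(1)$ gadgets together contribute a known constant minus $\chi_t(S)$.

The gadgets for $y$ thus contribute a known constant minus $[S\text{ and }y\text{ satisfy }\psi]$. Summing over $y$ proves the lemma. ∎

Next we place all the gadgets in one dataset. Identifier columns would keep them apart, but would enlarge $n$ too much. Instead, we write the identifiers into the columns of $X$ themselves.

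**Lemma 6.** *Let $W$ be a positive integer with $\log W=O(m)$. In time $(r^{\rho m}+W)m^{O(1)}$ one can construct an integer $K_0$ and a dataset $\mathcal D_1$ on $X$ and a binary column $Y$. The dataset has $B=O(mr^{\rho m})$ distinct records, where $B$ does not depend on $W$, and $O(B+mW)$ records in all. For $S\subseteq X$:*

1. *if $S$ is valid, then $K(S)=K_0-\mathrm{sat}(S)$;*
2. *if $S$ is covering, then $-K(S)\log2-o(1)\le\mathrm{LBDeu}(Y,S)\le-K(S)\log2$, uniformly in $S$;*
3. *if $S$ is not covering, then $\mathrm{LBDeu}(Y,S)\le-2W\log2$.*

*Proof.* We add $O(g)$ *guards* to the gadgets of Lemma 5. For each group, and each subset $A'$ of it that contains no member of $\mathcal A$, the guard is the gadget $(\emptyset,\Delta)$, where $\Delta$ is the complement of $A'$ in the group. A set is covering if and only if it meets the set $\Delta$ of every guard.

Give each gadget, guards included, its own word $z\in C^g$, so that any two of these words differ in more than $2\ell$ groups. A greedy choice works, since each chosen word excludes only $g^{O(1)}$ others, while $|C^g|=r^{\sigma m}$ and $2^{dg}\le r^{\rho m}$. Keeping the excluded words in a dictionary gives the stated time.

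For each set $\Delta$ of a gadget with word $z$, create the record $z+\mathbf 1_\Delta$ on $X$, with addition in $\mathbb Z_r$. The second record of each guard has $Y=1$, and all other records have $Y=0$. Both records of each guard are repeated $W$ times.

Let $S$ be covering. For two records from different gadgets, there is a group in which their words differ and which neither of their sets $\Delta$ meets. In that group $S$ contains a member of $\mathcal A$, so it separates the two records by Lemma 4. Two records from the same gadget agree on $S$ exactly when their sets have the same trace. Hence $K(S)$ is the total number of traces. Every guard has two traces, which proves statement 1 and shows that all cells are pure. Statement 2 follows from Lemma 1, since the total error is at most $B\alpha_{\rm ess}r^{-\sigma m}\cdot O(m)=o(1)$.

If $S$ is not covering, some cell $j$ contains a whole guard, and hence at least $W$ records with each value of $Y$. Then $\mathrm{llB}(j)\le\mathrm{ML}(j)\le-2W\log2$, and all other llBs are non-positive. ∎

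Call $S$ a *witness* if it is covering and has fewer than $K_0$ cells in $\mathcal D_1$. By statement 1 and the monotonicity of $K$, a witness exists if and only if $\psi$ is satisfiable. Testing whether a given set is a witness takes $r^{\rho m}m^{O(1)}$ time.

**Theorem 2 (best parent set).** *Assume SETH, and fix $r\ge2$, $\delta\in(0,1]$ and $\varepsilon>0$. For data with $n$ variables, at most $r$ states per variable and $N\le r^{\delta n}$, no $O(2^{(\gamma_r(\delta)-\varepsilon)n})$-time algorithm finds a parent set for a given child whose score is within $1/2$ of the best. The same holds for computing the best score to within $1/3$.*

*Proof.* Use $\mathcal D_1$ with $W=B+1$. It has $n=m+1$ columns and $O(m^2r^{\rho m})\le r^{\delta n}$ records. Valid sets score at least $-B\log2-o(1)$, so any set within $1/2$ of the best is covering.

If $\psi$ is satisfiable, the best score is at least $-(K_0-1)\log2-o(1)$. Since $1/2<\log2$, the returned set is then a witness. If $\psi$ is unsatisfiable, there is no witness and the best score is at most $-K_0\log2$. Since $2/3<\log2$, an estimate within $1/3$ also distinguishes the two cases.

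Building the data takes at most $r^{\delta n}n^{O(1)}=O(2^{(\gamma-\varepsilon)n})$ time. We therefore decide $\psi$ in time
$$O(2^{(\gamma-\varepsilon)gb})=O(2^{\vartheta\nu}),\qquad\vartheta=\frac{\gamma-\varepsilon}{\gamma-\varepsilon/2}<1.$$
The constant $\vartheta$ does not depend on $k$. Sparsification with $\eta=(1-\vartheta)/2$ now contradicts SETH. ∎

The maximum score over supersets, which the bounds of [5] approximate, is thus as costly in the exponent as all the llBs together. This holds even though, on these data, $\mathrm{ub}_f$ is tight up to $o(1)$ at every covering set.

## 6 Combining the Local Scores

Theorem 2 does not by itself apply to networks, because an optimal DAG might place $Y$ before the columns of $X$. We prevent this by adding records that force the order and treat all valid sets alike.

The *regret* of a cell is $\mathrm{ML}(j)-\mathrm{llB}(j)\ge0$.

**Lemma 7.** *Suppose the child has at most $r$ states, of which $\kappa$ occur in a cell $j$ of $S$. The regret of $j$ is*
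$$(\kappa-1)\log\frac1{\alpha_S}+\frac12\log\frac{\prod_{l:\,n_{j,l}>0}n_{j,l}}{n_j}+O(1+\alpha_S\log n_j).$$
*The middle term is zero for a pure cell and is always at least $-\frac12\log r$.*

*Proof.* Apply Lemma 1 to each non-zero term of the llB, and use Stirling's formula $\log(c-1)!=c\log c-c-\frac12\log c+O(1)$. For the last claim, the largest count is at least $n_j/r$. ∎

Choose integers $0<h'<h$ with $\rho<h'/h<\delta$, and pad $\psi$ so that $h$ divides $g$. Arrange the groups in $h$ equal arcs around a circle. The *window* $X_t$ consists of the columns in the $h'$ consecutive arcs starting from arc $t$. The windows cover $X$, each has $w=mh'/h$ columns, and $|X_t\setminus X_{t'}|\ge m/h$ for $t\ne t'$.

Add binary columns $U,P,Z_1,\dots,Z_h$. The *background* dataset $\mathcal D_0$ has $h$ components. For each $\xi\in\mathbb Z_r^{X_t}$ and each $u\in\{0,1\}$, component $t$ has $4m$ records as follows.

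- The columns of $X_t$ equal $\xi$, and the other columns of $X$ are zero.
- $Z_t=1$, and the other $Z$-columns are zero.
- $U=u$ and $P=u\beta$, where $\beta=[\Sigma=0]$ and $\Sigma\in\mathbb Z_r$ is the sum of the columns of $X$.
- Exactly a fraction $(1+U+P)/4$ of the records have $Y=1$.

The background has $N_0=8hmr^w$ records, and $(U,P)=(0,1)$ never occurs in it.

Take $\mathcal D_1$ with $W=B+m^2r^{\sigma w}$, and extend its records by $(U,P)=(0,1)$ and $Z_1=\dots=Z_h=0$. Let $\mathcal D$ be the union of the two datasets. Since $\rho m$ and $\sigma w$ are fixed fractions of $w$ smaller than one,
$$m^2|\mathcal D_1|=o(r^w).\tag{3}$$
So $\mathcal D$ has $n=m+h+3$ columns and, for large $g$, at most $r^{\delta n}$ records.

**Lemma 8.** *Let $g$ be large, and let $\mathcal G$ be within $1/2$ of the optimal score on $\mathcal D$. In any topological order of $\mathcal G$, every column of $X$ precedes $Y$. Moreover, $U$ and $P$ are parents of $Y$.*

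*Proof.* Fix a topological order. Write $\mathrm{pa}(v)$ and $\mathrm{pre}(v)$ for the parents and predecessors of $v$. Entropies $H$ and mutual informations $I$ refer to a uniformly random record of $\mathcal D_0$. With $\mathrm{Reg}(\mathcal G)$ the total regret on $\mathcal D_0$, the score on the background alone is
$$\mathrm{BDeu}_0(\mathcal G)=-N_0H(V)-N_0\sum_vI\big(v;\mathrm{pre}(v)\mid\mathrm{pa}(v)\big)-\mathrm{Reg}(\mathcal G).$$

*Step 1: both losses are small.* Let $\mathcal G^*$ be the following DAG. It is complete on the $Z$-columns, and these are the parents of every column of $X$. Column $U$ has no parents, $P$ has parents $X\cup\{U\}$, and $Y$ has parents $\{U,P\}$. All its mutual information terms vanish. By Lemma 7, the $O(r^w)$ cells for $P$, which are pure, have regret $O(1)$ each. The other $O(m)$ cells have regret $O(m)$ each. So $\mathrm{Reg}(\mathcal G^*)=O(r^w)$.

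Appending a record changes a local score by the logarithm of a predictive probability, which lies between $\alpha_{\rm ess}r^{-n}/(N+\alpha_{\rm ess})$ and $1$. It therefore changes the score of any DAG by $O(m^2)$. By (3), $\mathrm{BDeu}_0(\mathcal G)\ge\mathrm{BDeu}_0(\mathcal G^*)-o(r^w)$. Hence
$$\mathrm{Reg}(\mathcal G)=O(r^w),\qquad\sum_vI\big(v;\mathrm{pre}(v)\mid\mathrm{pa}(v)\big)=O(1/m).\tag{4}$$

*Step 2: if $v\in X_t\cup\{U,Y\}$, then $\{v\}\cup\mathrm{pa}(v)$ misses a column of $X_t$.* Otherwise, component $t$ supplies at least $r^{w-1}$ impure cells for $v$:

- If $v\in X_t$, fix the rest of $X_t$ and take the records with $U=P=Y=0$.
- If $v=U$, fix $\xi$ with $\beta=0$ and take the records with $P=Y=0$.
- If $v=Y$, fix $\xi$ and take the records with $U=P=0$.

Since $\alpha_{\mathrm{pa}(v)}\le\alpha_{\rm ess}r^{1-w}$, each of these cells has regret $\Omega(w)$ by Lemma 7. This contradicts (4).

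*Step 3: exact independence within a component.* Let $v_t$ be the last column of $X_t$ in the order. Let $H_t$ and $I_t$ refer to a uniformly random record of component $t$. We claim that
$$I_t\big(v;\mathrm{pre}(v)\mid\mathrm{pa}(v)\big)=0\quad\text{if $v=v_t$ or $v$ follows $v_t$.}\tag{5}$$

For such a $v$, the set $\mathrm{pre}(v)$ contains all but at most one column of $X_t$. Guess that $Z_t=1$ when, for every $t'\ne t$, some column of $\mathrm{pre}(v)\cap(X_t\setminus X_{t'})$ is non-zero. The guess is wrong with probability at most $hr^{1-m/h}$, so $H(Z_t\mid\mathrm{pre}(v))=o(1)$ by Fano's inequality. We also have
$$H(v\mid\mathrm{pa}(v))\ge H(v\mid\mathrm{pa}(v),Z_t),\qquad H(v\mid\mathrm{pre}(v))\le H(v\mid\mathrm{pre}(v),Z_t)+H(Z_t\mid\mathrm{pre}(v)).$$
Subtracting gives
$$I\big(v;\mathrm{pre}(v)\mid\mathrm{pa}(v)\big)\ge\tfrac1hI_t\big(v;\mathrm{pre}(v)\mid\mathrm{pa}(v)\big)-o(1).$$
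By (4), the quantity in (5) is $o(1)$.

Within component $t$, the columns outside $X_t\cup\{U,P,Y\}$ are constant. Any $w-1$ columns of $X_t$ are jointly uniform and independent of $(\Sigma,U,P,Y)$, whose distribution does not depend on $g$. For a set $A$ of columns, put $A'=A\cap\{U,P,Y\}$. Then
$$H_t(A)=\begin{cases}|A\cap X_t|\log r+H_t(A'),&X_t\not\subseteq A,\\ (w-1)\log r+H_t(\Sigma,A'),&X_t\subseteq A.\end{cases}$$
The conditional entropies $H_t(v\mid A)$ thus range over a finite set that does not depend on $g$. So does the quantity in (5), which must therefore be zero for large $g$.

*Step 4: the order.* We work within component $t$. By Step 2, $v_t$ is uniform given its parents. By (5), it is uniform given all its predecessors, and so is $\Sigma$. Neither $P$ nor $Y$ is independent of $\Sigma$, so both follow $v_t$. As $t$ is arbitrary, $Y$ follows all of $X$.

Suppose $v\in\{U,Y\}$ follows $v_t$. By Step 2 and (5), its distribution given its predecessors is a function of its parents in $\{U,P,Y\}$ alone. We use this three times.

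- If $Y$ preceded $P$, the conditional probability of $Y=1$ would be $(1+U+U\beta)/4$ or its average over $U$. Both depend on $\beta$, so $P$ precedes $Y$.
- Given $P=0$, and also given $P=Y=0$, the value $U=1$ is possible for $\beta=0$ and impossible for $\beta=1$. So $U$ cannot follow $P$.
- The probability of $Y=1$ given its predecessors is therefore $(1+U+P)/4$. This is a function of neither $U$ alone nor $P$ alone, so both are parents of $Y$. ∎

**Theorem 3 (best network).** *Assume SETH, and fix $r\ge2$, $\delta\in(0,1]$ and $\varepsilon>0$. For data with $n$ variables, at most $r$ states per variable and $N\le r^{\delta n}$, no $O(2^{(\gamma_r(\delta)-\varepsilon)n})$-time algorithm finds a DAG whose BDeu score is within $1/2$ of the optimum.*

*Proof.* Let $\mathcal G$ be such a DAG for $\mathcal D$. By Lemma 8, the parent set of $Y$ is $S_{\mathcal G}\cup Z\cup\{U,P\}$, where $S_{\mathcal G}\subseteq X$ and $Z\subseteq\{Z_1,\dots,Z_h\}$. Replacing $S_{\mathcal G}$ by any $S\subseteq X$ keeps the graph acyclic.

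The columns $U,P$ separate $\mathcal D_0$ from $\mathcal D_1$. They also fix the proportion of $Y=1$ in every background cell, so the sum of the background ML terms does not depend on $S$. Consequently, $S_{\mathcal G}$ maximises
$$\mathrm{score}_1(S)-R(S)$$
to within $1/2$. Here $R(S)\ge0$ is the background regret of $Y$ with parents $S\cup Z\cup\{U,P\}$. The term $\mathrm{score}_1(S)$ is the score in Lemma 6, with the constant $\alpha_{\rm ess}/2^{|Z|+2}$ as equivalent sample size.

The background is invariant under permutations of the columns within a group. Hence $R$ takes one value $R_0$ on all valid sets. A valid set has at most $3hr^{\sigma w}$ background cells, so $R_0=O(mr^{\sigma w})$ by Lemma 7. The choice of $W$ and Lemma 6 now show that $S_{\mathcal G}$ is covering.

We next show that $R(S)\ge R_0$ whenever $S$ strictly contains a valid set $S'$. Let $J$ and $J'$ be their numbers of background cells, and let $\alpha\le\alpha'$ be the corresponding prior weights per cell. Lemma 7 gives
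$$R(S)=J\log(1/\alpha)+\tfrac12\sum_j\log n_j+O(J),$$
and likewise for $S'$. All background cells have at least two records, so splitting them cannot decrease $\sum_j\log n_j$. Thus
$$R(S)-R_0\ge(J-J')\log(1/\alpha')-O(J).$$
Pick a column of $S\setminus S'$ and a window $X_t$ containing it. The records of component $t$ with $U=P=0$ occupy $r^{\sigma w}$ cells for $S'$, and this column splits each of them. So $J-J'\ge J'/(3h)$, that is, $J-J'\ge J/(3h+1)$. Since $\log(1/\alpha')=\Omega(m)$, we get $R(S)>R_0$ for large $g$.

Suppose $\psi$ is satisfiable, and compare $S_{\mathcal G}$ with a valid set that has a satisfying completion. With $K$ counted in $\mathcal D_1$,
$$-K(S_{\mathcal G})\log2-R_0\ \ge\ -(K_0-1)\log2-R_0-\tfrac12-o(1).$$
So $S_{\mathcal G}$ is a witness. If $\psi$ is unsatisfiable, no witness exists. Finally, $n=gb+O(1)$ and $\mathcal D$ is built in time $r^{\delta n}n^{O(1)}$, so the running time calculation of Theorem 2 again contradicts SETH. ∎

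**Corollary 1.** *Under SETH, for every $\varepsilon>0$, exact BNSL with BDeu has no algorithm running in time*

1. *$O((r+1-\varepsilon)^n)$ on data with at most $r$ states per variable and $N\le r^{rn/(r+1)}$;*
2. *$N^{1-\varepsilon}2^nn^{O(1)}+N^{O(1)}$ on binary data.*

*Proof.* For the first claim, take $\delta=r/(r+1)$. For the second, take $r=2$ and $\delta\le1/2$ so small that the additive term is at most $2^n$. Then $\gamma_2(\delta)=1+\delta$. ∎

The second claim shows that, under SETH, the quasi-polynomial term in Theorem 1 cannot be made polynomial.

## 7 Conclusions

We asked whether exact learning with BDeu must pay for every local local score. Up to $2^{c\sqrt n}$ records it need not, because all scores can be obtained in time proportional to their number. With exponentially many records, and assuming SETH, it must: the exhaustive algorithm of [16] has the optimal exponent, which for large binary datasets corresponds to $3^n$ time.

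These results are asymptotic. The preprocessing in Theorem 1 is far too large for current benchmarks, and the algorithm does not resolve ties closer than its accuracy. The lower bounds concern the worst case without an in-degree limit, so they are compatible with the gains from pruning observed in [5].

Two questions remain. We do not know where constant amortised time ends, between $N=2^{c\sqrt n}$ and $N=2^{\Omega(n)}$. Our reductions also rely on BDeu charging $\log q(i)$ for each pure cell. The BIC penalty does not depend on which cells are occupied, so settling its exponent would need a different construction.
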